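\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\setenumerate[1]{label=(\roman*), ref=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title[Matching with arbitrary degree of underactuation]{Matching conditions for controlled Lagrangians with arbitrary degree of underactuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Farr\'e Puiggal\'i and Bloch found a sufficient matching condition whose feedback does not depend on the velocities. It applies to mechanical systems actuated along an Abelian symmetry, with one degree of underactuation and under two of the simplified matching assumptions. For the same class of controlled Lagrangians we remove these three restrictions and obtain necessary and sufficient conditions. The matching controls that are independent of velocities come from parallel one-forms on shape space. With one actuator we classify all nonzero matching controls, locally on an open dense set, into three explicit families. We then allow arbitrary closed-loop Lagrangians of kinetic minus potential type. For constant locked inertia and flat mechanical connection, we determine exactly when a nondegenerate equilibrium can be made a minimum of the energy, provided that at this point the connection form has zero covariant derivative and the curvature operator of shape space is invertible. In particular, this is impossible at every unstable equilibrium of a chain of two or more point-mass pendula on a cart.

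\vspace{3mm}

\textbf{Keywords:} controlled Lagrangians, matching conditions, inverse problem, parallel forms, curvature

\vspace{3mm}

\textbf{2020 Mathematics Subject Classification:} 49N45, 70H03, 70Q05, 93D15
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a mechanical system has an unstable equilibrium and that forces can be applied only along the directions of a symmetry group. The method of controlled Lagrangians \cite{BLM,BCLM} looks for a feedback that turns the equations of motion into the Euler--Lagrange equations of a new Lagrangian, whose energy may then serve as a Lyapunov function. The classical matching conditions guarantee that such a feedback exists, but they are not necessary: a further solution was found in \cite{FB}. In this paper we ask what the full set of solutions is when several degrees of freedom are unactuated.

We begin by fixing the class of systems and recalling the matching conditions. After that we describe the solution of \cite{FB} and related work, and then summarize our results.

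\subsection{Controlled Lagrangians and the classical matching conditions}

Let $Q=S\times\mathbb R^m$, where the shape space $S$ is a connected, simply connected manifold of dimension $r$, for instance a coordinate ball. We use coordinates $(x^\alpha,\theta^a)$ and the summation convention. All data are smooth. Consider
\[
L=\tfrac12 g_{\alpha\beta}\dot x^\alpha\dot x^\beta+g_{\alpha a}\dot x^\alpha\dot\theta^a+\tfrac12 g_{ab}\dot\theta^a\dot\theta^b-V(x),
\]
where $g$ is a Riemannian metric independent of $\theta$, and the controlled equations
\begin{equation}\label{CEL}
\frac{d}{dt}\frac{\partial L}{\partial\dot x^\alpha}-\frac{\partial L}{\partial x^\alpha}=0,\qquad
\frac{d}{dt}\frac{\partial L}{\partial\dot\theta^a}=u_a .
\end{equation}
Thus $m$ is the number of actuators and $r$ is the degree of underactuation. With $(g^{ab})$ the inverse of the locked inertia matrix $(g_{ab})$, put
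\[
A^a=g^{ab}g_{\alpha b}\,dx^\alpha,\qquad h_{\alpha\beta}=g_{\alpha\beta}-g_{\alpha a}g^{ab}g_{\beta b}.
\]
The forms $A^a$ describe the mechanical connection, and $h$ is a Riemannian metric on $S$.

Given one-forms $\tau^a$ on $S$ and a symmetric matrix $\sigma_{ab}(x)$, the controlled Lagrangian and the control considered in \cite{FB} are
\begin{align}
\tilde L_{\tau,\sigma}&=K\bigl(x,\dot x,\dot\theta+\tau(\dot x)\bigr)+\tfrac12\sigma_{ab}\tau^a(\dot x)\tau^b(\dot x)-\tilde V(x,\theta),\label{CL}\\
u_a&=-\frac{d}{dt}\bigl(g_{ab}\tau^b(\dot x)\bigr),\label{control}
\end{align}
where $K$ is the kinetic energy of $L$ and $\tilde V$ is free. We call the pair $(\tau,\sigma)$ \textbf{regular} if $\tilde L_{\tau,\sigma}$ is a regular Lagrangian and the coefficient matrix of the accelerations in (\ref{CEL}), (\ref{control}) is everywhere invertible. In that case (\ref{control}) defines a state feedback. A regular pair \textbf{matches} if, for some $\tilde V$, the closed loop has the same solutions as the Euler--Lagrange equations of $\tilde L_{\tau,\sigma}$.

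We will refer to the following assumptions from \cite{BLM}:

\textit{Assumption M1}: $\sigma_{ab}\tau^b_\alpha+g_{\alpha a}=0$,

\textit{Assumption SM1}: $\sigma_{ab}=\sigma g_{ab}$ with $\sigma$ constant,

\textit{Assumption SM2}: the matrix $(g_{ab})$ is constant,

\textit{Assumption SM3}: $\tau^a=-A^a/\sigma$,

\textit{Assumption SM4}: the forms $g_{\alpha a}dx^\alpha$ are closed.

\noindent Given SM2, assumption SM4 says that $dA^a=0$. By \cite{BLM}, SM1--SM4 together imply matching with $\tilde V=V$.

\subsection{Solutions from the inverse problem, and related work}

Farr\'e Puiggal\'i and Bloch studied matching through the Helmholtz conditions of the inverse problem of the calculus of variations. Assume SM1, SM2 and $r=1$, and write $\Delta=h_{11}$. Their main result \cite[Theorem 3.1]{FB} is that the pair matches if
\begin{equation}\label{FBode}
2(\Delta-g_{1c}\tau^c)(\tau^a)'+\tau^a\bigl(2g_{1c}(\tau^c)'-\Delta'\bigr)=0\qquad\text{for all }a .
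\end{equation}
They solve (\ref{FBode}) for $m=1$, and they show that the resulting control is independent of velocities \cite[Proposition 3.2]{FB}. The inverse problem had been applied to two-dimensional controlled systems in \cite{FM}.

For arbitrary closed-loop metrics, the matching equations were derived by Hamberg \cite{H} and by Auckly, Kapitanski and White \cite{AKW}, who reduced them to linear systems, the first of which is known as the $\lambda$-equations; see also \cite{BOS}. For $r=1$ their solutions are analyzed in \cite{AK,G}. Much less is known for $r\geq2$. Auckly and Kapitanski \cite{AK} show by computer algebra that one such system, a double pendulum on a wheel, has only the trivial (``basic'') solutions. They also observe that a drop of rank at the equilibrium tends to rule out useful solutions. If gyroscopic forces are admitted in the closed loop, which is then in general no longer variational, there are existence results for higher underactuation \cite{NCL,GSZ}. The velocity-dependent part of energy shaping controls has recently been reduced by means of generalized forces in \cite{HN}.

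\subsection{Results}

In Section \ref{sec:general} we reduce matching, for all $r$ and $m$ and with none of the assumptions above, to one identity and one closedness condition. The computation is in Appendix \ref{app}.

Section \ref{sec:position} contains the extension of the theorem of \cite{FB}. Theorem \ref{thm:position} characterizes the matching pairs whose control is independent of velocities, again for all $r$ and $m$ and without SM1 or SM2. As a special case we integrate (\ref{FBode}) for every $m$. We also find all matching pairs for $r=1$. Under SM1 and SM2 they depend locally on $m-1$ arbitrary functions.

In Section \ref{sec:one} we solve the matching problem for $m=1$ and any $r$, locally on an open dense set. Besides the classical solutions and the parallel ones there is exactly one more family of nonzero solutions, in which SM2 may fail.

Section \ref{sec:curv} leaves the class (\ref{CL}). Under SM2, SM4 and two conditions at a nondegenerate equilibrium, we give a necessary and sufficient condition for the existence of any matching Lagrangian of kinetic minus potential type whose energy has a minimum there. Section \ref{sec:examples} has two examples in which a saddle point is stabilized, and the application to chains of pendula.

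\section{Arbitrary dimension without simplifying assumptions}\label{sec:general}

Let $\nabla$ be the Levi-Civita connection of $h$. We write $v(F)$ for the derivative of a function $F$ along a vector $v$, and our convention for one-forms is $d\alpha(v,w)=(\nabla_v\alpha)(w)-(\nabla_w\alpha)(v)$. Define
\begin{gather*}
\omega_a=g_{ab}\tau^b,\qquad s^{ab}=g^{ac}\sigma_{cd}g^{db},\qquad E^a=A^a+s^{ab}\omega_b,\\
\Sigma=\sigma_{ab}\,\tau^a\otimes\tau^b=s^{ab}\,\omega_a\otimes\omega_b,\qquad P_a^b=\delta_a^b-A^b(X_a),
\end{gather*}
where $X_a$ is the vector field with $h(X_a,\cdot)=\omega_a$. Notice that M1 is the condition $E^a=0$. The coefficient matrix of the accelerations in (\ref{CEL}), (\ref{control}) has determinant
\[
\det(g_{ab})\det(h-A^b\otimes\omega_b)=\det g\,\det P .
\]
Hence the pair is regular exactly when $P$ and $\tilde h=h+\Sigma$ are nondegenerate.

Put
\[
v=\dot x,\qquad p_a=g_{ab}\bigl(\dot\theta^b+A^b(v)\bigr),\qquad \mu_a=p_a+\omega_a(v).
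\]
Both $(v,p)$ and $(v,\mu)$ are linear coordinates on the fibres of $TQ$, and
\begin{equation}\label{split}
L=\tfrac12h(v,v)+\tfrac12g^{ab}p_ap_b-V,\qquad
\tilde L_{\tau,\sigma}=\tfrac12\tilde h(v,v)+\tfrac12g^{ab}\mu_a\mu_b-\tilde V .
\end{equation}
Equations (\ref{CEL}) say that $\dot p_a=u_a$ and that, for all $w\in T_xS$,
\begin{equation}\label{xeq}
h(\nabla_vv,w)+u_aA^a(w)+p_a\,dA^a(v,w)+\tfrac12w(g^{ab})p_ap_b+w(V)=0 .
\end{equation}
The control (\ref{control}) says that $\dot\mu_a=0$, that is, $u_a=-(\nabla_v\omega_a)(v)-h(\nabla_vv,X_a)$. Taking $w=X_a$ in (\ref{xeq}) we obtain the feedback $u=u^{(0)}+u^{(2)}$, where
\begin{equation}\label{feedback}
\begin{aligned}
P_a^bu^{(0)}_b&=X_a(V),\\
P_a^bu^{(2)}_b&=-(\nabla_v\omega_a)(v)+p_b\,dA^b(v,X_a)+\tfrac12X_a(g^{bc})p_bp_c .
\end{aligned}
\end{equation}

\begin{prop}\label{prop:criterion}
A regular pair matches if and only if the one-form $u^{(0)}_aE^a$ is closed and
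\begin{equation}\label{K}
\begin{aligned}
u^{(2)}_aE^a(w)={}&\omega_a(v)\,dE^a(v,w)+\tfrac12w(s^{ab}-g^{ab})\,\omega_a(v)\omega_b(v)\\
&+\mu_a\bigl[v(g^{ab})\,\omega_b(w)+g^{ab}d\omega_b(v,w)\bigr]
\end{aligned}
\end{equation}
for all $x\in S$, $v,w\in T_xS$ and $\mu\in\mathbb R^m$. In that case $d\tilde V=dV+u^{(0)}_aE^a$.
\end{prop}

The proof is given in Appendix \ref{app}.

\section{Controls that are independent of velocities}\label{sec:position}

\subsection{Arbitrary degree of underactuation}

\begin{thm}\label{thm:position}
Let $r$ and $m$ be arbitrary. A regular pair $(\tau,\sigma)$ matches and has a control independent of velocities if and only if the following conditions hold:
\begin{enumerate}
\item the forms $\tau^a$, $\omega_a$ and the tensor $\Sigma$ are parallel with respect to $h$;
\item $X_a(g_{bc})=0$ and $dA^b(X_a,\cdot)=0$ for all $a,b,c$, and $\omega_a\otimes dA^a=0$;
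\item the form $u^{(0)}_aE^a$ is closed.
\end{enumerate}
The control is then $u_a=(P^{-1})_a^bX_b(V)$. Under SM1, SM2 and SM4, conditions (i) and (ii) together are equivalent to $\nabla\tau^a=0$.
\end{thm}

\begin{proof}
Since $v$ and $p$ are independent variables, (\ref{feedback}) shows that $u^{(2)}=0$ if and only if
\begin{equation}\label{killing}
(\nabla_v\omega_a)(v)=0\ \text{ for all }v,\qquad dA^b(X_a,\cdot)=0,\qquad X_a(g_{bc})=0 .
\end{equation}
Suppose that (\ref{killing}) holds and that the pair matches. Proposition \ref{prop:criterion} gives (iii). The coefficient of $\mu_a$ in (\ref{K}) gives
\begin{equation}\label{K1}
v(g^{ab})\,\omega_b(w)+g^{ab}d\omega_b(v,w)=0 .
\end{equation}
Symmetrize in $v,w$ and set $w=X_c$. As $X_c(g^{ab})=0$, we get $h\bigl(v(g^{ab})X_b,X_c\bigr)=0$. Let $\mathcal E\subset T_xS$ be the span of the vectors $X_c$ at the point considered. The vector $v(g^{ab})X_b$ belongs to $\mathcal E$ and is orthogonal to $\mathcal E$, so
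\begin{equation}\label{gomega}
v(g^{ab})\,\omega_b=0 .
\end{equation}
Now (\ref{K1}) gives $d\omega_b=0$, which together with (\ref{killing}) means $\nabla\omega_b=0$. By (\ref{gomega}), $\tau^a=g^{ab}\omega_b$ is parallel too.

Using (\ref{gomega}) and $\nabla_v\Sigma=v(s^{ab})\,\omega_a\otimes\omega_b$, what remains of (\ref{K}) is
\begin{equation}\label{K0}
\omega_a(v)\,dA^a(v,w)+(\nabla_v\Sigma)(v,w)-\tfrac12(\nabla_w\Sigma)(v,v)=0 .
\end{equation}
The forms $dA^a$ vanish when one argument lies in $\mathcal E$, while $\omega_a$ and $\nabla_v\Sigma$ vanish when one argument lies in $\mathcal E^\perp$. For $v=v_0+v_1$, with $v_0\in\mathcal E$ and $v_1,w\in\mathcal E^\perp$, equation (\ref{K0}) therefore reads
\[
\omega_a(v_0)\,dA^a(v_1,w)=\tfrac12(\nabla_w\Sigma)(v_0,v_0).
\]
The left side is linear in $v_1$ and the right side does not depend on $v_1$, so both vanish. This proves $\omega_a\otimes dA^a=0$. Polarizing (\ref{K0}) now yields
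\[
(\nabla_v\Sigma)(v',w)+(\nabla_{v'}\Sigma)(v,w)-(\nabla_w\Sigma)(v,v')=0
\]
for all $v,v',w$. Adding the same equation with $v'$ and $w$ exchanged gives $\nabla\Sigma=0$. Thus (i) and (ii) hold.

Conversely, (i) and (ii) imply (\ref{killing}), so $u^{(2)}=0$. They also imply (\ref{gomega}), because $v(g^{ab})\omega_b=\nabla_v\tau^a-g^{ab}\nabla_v\omega_b$. Hence (\ref{K1}) and (\ref{K0}) hold, and so does (\ref{K}). With (iii), Proposition \ref{prop:criterion} gives matching.

Finally, under SM1, SM2 and SM4 the matrices $g_{ab}$ and $\sigma_{ab}$ are constant and $dA^a=0$, which proves the last assertion.
\end{proof}

In particular, a nonzero solution of this kind forces $(S,h)$ to split locally as the Riemannian product of a line and another manifold. This is automatic for $r=1$. The next result shows that independence of velocities can be a consequence of matching.

\begin{prop}
Assume SM1, SM2 and SM4. If a regular pair matches and $E^1,\dots,E^m$ are linearly independent on a dense subset of $S$, then its control is independent of velocities and the forms $\tau^a$ are parallel.
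\end{prop}

\begin{proof}
By (\ref{feedback}), $u^{(2)}$ does not depend on $\mu$. The coefficient of $\mu$ in (\ref{K}) gives $d\omega_a=0$, hence $dE^a=0$. Then (\ref{K}) reduces to $u^{(2)}_aE^a=0$, so $u^{(2)}=0$ and Theorem \ref{thm:position} applies.
\end{proof}

\subsection{One degree of underactuation}

We first recover the result of \cite{FB}, together with a converse and the general solution of (\ref{FBode}).

\begin{cor}\label{cor:FB}
Assume SM1, SM2 and $r=1$. For a regular pair the following are equivalent:
\begin{enumerate}
\item the pair matches and its control is independent of velocities;
\item $\tau^a=k^a\sqrt{\det g(x)}\,dx$ for some constants $k^1,\dots,k^m$;
\item the coefficients of $\tau$ satisfy (\ref{FBode}).
\end{enumerate}
\end{cor}

\begin{proof}
On a line every one-form is closed, and the parallel ones are the constant multiples of $\sqrt\Delta\,dx$. Since $\det g=\Delta\det(g_{ab})$, Theorem \ref{thm:position} gives the equivalence of (i) and (ii). The left side of (\ref{FBode}) equals
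\[
2\bigl[(\Delta-g_{1c}\tau^c)\delta^a_b+\tau^ag_{1b}\bigr]\Bigl((\tau^b)'-\frac{\Delta'}{2\Delta}\tau^b\Bigr).
\]
The matrix in square brackets has determinant $\Delta(\Delta-g_{1c}\tau^c)^{m-1}$, which is nonzero by regularity. Hence (ii) and (iii) are equivalent.
\end{proof}

For comparison we determine all solutions with $r=1$, whether or not the control depends on the velocities. Neither SM1 nor SM2 is needed.

\begin{prop}\label{prop:r1}
Let $r=1$, let $x$ be an arclength coordinate for $h$, and put $D=1-g_{1a}\tau^a$ and $H=1+\sigma_{ab}\tau^a\tau^b$. A regular pair matches if and only if
\begin{equation}\label{r1}
g_{ab}'\tau^b=0,\qquad (H-D)\,g_{ab}'=0,\qquad DH'+2Hg_{1a}(\tau^a)'=0 .
\end{equation}
In that case $\tilde V'=HV'/D$.
\end{prop}

\begin{proof}
Regularity means $DH\neq0$. The $\theta$-equations of the two systems agree exactly when $\tilde V$ is independent of $\theta$, and then they read $\dot\mu=0$. By (\ref{xeq}) and (\ref{split}), the remaining equations are
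\begin{gather*}
D\ddot x-A^a\omega_a'\dot x^2+\tfrac12(g^{ab})'(\mu_a-\omega_a\dot x)(\mu_b-\omega_b\dot x)+V'=0,\\
H\ddot x+\tfrac12H'\dot x^2+\tfrac12(g^{ab})'\mu_a\mu_b+\tilde V'=0 .
\end{gather*}
Divide them by $D$ and $H$ respectively and compare coefficients. The terms in $\mu\dot x$ give $(g^{ab})'\omega_b=0$, which is the first condition. The terms quadratic in $\mu$ give the second. Given the first condition we have $A^a\omega_a'=g_{1a}(\tau^a)'$, so the terms in $\dot x^2$ give the third. The remaining terms determine $\tilde V$.
\end{proof}

\begin{remark}
Under SM1 and SM2, (\ref{r1}) is the single equation $B_a(\tau^a)'=0$ with $B_a=\sigma D\omega_a+Hg_{1a}$. Since $B_a\tau^a=H-D$, the vector $B$ vanishes only where M1 holds. Starting from any regular initial value that violates M1, we can therefore prescribe $m-1$ components of $\tau$ freely and solve locally for the remaining one. So for $m\geq2$ there are many solutions besides those given by M1 and (\ref{FBode}).
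\end{remark}

\section{Arbitrary degree of underactuation with one actuator}\label{sec:one}

In this section $m=1$. We drop the group indices and write $\gamma=1/g_{\theta\theta}$, so that $\tau=\gamma\omega$, $E=A+s\omega$ and $P=1-A(X)$. No assumption is made on the functions $\gamma$ and $s$ or on the form $A$.

\begin{thm}\label{thm:one}
Let $m=1$ and let $r$ be arbitrary. A regular pair matches if and only if every point of some open dense subset of $S$ has a neighbourhood on which $\tau=0$ or one of the following holds.
\begin{enumerate}[label=\textup{(\Roman*)}]
\item The functions $\gamma$ and $s$ are constant, $d\omega=0$ and $A=-s\omega$.
\item The functions $\gamma$ and $s$ are constant, $dA=0$, $\nabla\omega=0$ and
\[
d\bigl(X(V)/P\bigr)\wedge E=0 .
\]
\item There are coordinates $(z,y)\in\mathbb R\times\mathbb R^{r-1}$, and functions $\alpha$, $c$ and $k\neq0$ of $z$ with
\begin{equation}\label{ode3}
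\bigl((1+k)c\bigr)'=\alpha k',
\end{equation}
such that $\gamma=\gamma(y)$, $V=V_1(z)+V_2(y)$ and
\[
h=N\,dz^2+h_0,\qquad A=a\,dz,\qquad \omega=dz,\qquad s=kN-(1+k)a .
\]
Here $h_0$ is a metric in the variables $y$ alone, $N=\alpha-\gamma/k^2$ and $a=c+\gamma/k$.
\end{enumerate}
In case \textup{(III)},
\begin{equation}\label{target3}
\tilde h=(1+k)(N-a)\,dz^2+h_0,\qquad d\tilde V=(1+k)\,dV_1+dV_2 .
\end{equation}
\end{thm}

\begin{proof}
The conditions of Proposition \ref{prop:criterion} are local, and by continuity it is enough to impose them on a dense set. They hold trivially on the interior of $\{\omega=0\}$. An open dense subset of $\{\omega\neq0\}$ is covered by open sets on which either $E\equiv0$, or $E\wedge\omega$ has no zeros, or $E=e\omega$ for a function $e$ without zeros. We treat these cases in turn. We use repeatedly that a skew-symmetric tensor of the form $\beta_1\otimes\beta_2$ is zero.

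\smallskip
\emph{Case 1: $E\equiv0$.} The coefficient of $\mu$ in (\ref{K}) is $d\gamma\otimes\omega+\gamma\,d\omega$. It vanishes if and only if $d\gamma=0$ and $d\omega=0$. The rest of (\ref{K}) then says $ds=0$. So matching is equivalent to (I).

\smallskip
In the other two cases $E\neq0$, and the coefficient of $\mu^2$ in (\ref{K}) gives $X(\gamma)=0$. Put $b=dA(\cdot,X)/P$, so that $b(X)=0$ and
\[
u^{(2)}=-(\nabla_v\omega)(v)/P+\bigl(\mu-\omega(v)\bigr)b(v).
\]
Thus (\ref{K}) is equivalent to $X(\gamma)=0$ together with
\begin{gather}
b\otimes E-d\gamma\otimes\omega=\gamma\,d\omega,\label{m1}\\
\Bigl[\frac{(\nabla_v\omega)(v)}{P}+\omega(v)b(v)\Bigr]E(w)+\omega(v)\,dE(v,w)+\tfrac12w(s-\gamma)\,\omega(v)^2=0 .\label{m0}
\end{gather}

\smallskip
\emph{Case 2: $E\wedge\omega\neq0$.} The form $E_\perp=E-E(X)|X|^{-2}\omega$ is nonzero. Evaluating the symmetric part of (\ref{m1}) on $(v,X)$ gives $d\gamma=E(X)|X|^{-2}b$. Then (\ref{m1}) becomes $b\otimes E_\perp=\gamma\,d\omega$, whence $b=0$, $d\gamma=0$ and $d\omega=0$. Setting $w=v$ in (\ref{m0}) gives
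\[
(\nabla_v\omega)(v)\,E(v)=-\tfrac12P\,ds(v)\,\omega(v)^2 .
\]
As polynomials in $v$, the forms $E$ and $\omega$ are coprime. Hence there is a function $\kappa$ with
\[
(\nabla_v\omega)(v)=\kappa P\,\omega(v)^2,\qquad ds=-2\kappa E .
\]
Substituting these into (\ref{m0}) leaves $\omega(v)\,dE(v,w)=0$, so $dE=0$ and
\[
dA=-ds\wedge\omega=2\kappa\,E\wedge\omega .
\]
Consequently $0=Pb=2\kappa|X|^2E_\perp$, so $\kappa=0$. This proves $ds=0$, $dA=0$ and $\nabla\omega=0$. Since $dE=0$, the closedness of $u^{(0)}E$ is the last condition in (II). Conversely, (II) implies matching by Theorem \ref{thm:position}.

\smallskip
\emph{Case 3: $E=e\omega$ with $e\neq0$.} Equation (\ref{m1}) is equivalent to $d\omega=0$ and $d\gamma=eb$. Write $\omega=dz$, and choose the remaining coordinates $y$ constant along the integral curves of $X$. Then
\[
h=N\,dz^2+h_z,\qquad X=N^{-1}\partial_z,\qquad A=a\,dz,\qquad a=e-s,
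\]
where $h_z$ is a family of metrics in the variables $y$. If $d_y$ denotes the differential in $y$, the Christoffel symbols of $h$ give
\[
N(\nabla_v\omega)(v)=-\tfrac12N_z\,\omega(v)^2-d_yN(v)\,\omega(v)+\tfrac12(\partial_zh_z)(v,v).
\]
Taking $v\in\ker\omega$ in (\ref{m0}) shows that $h_z=h_0$ does not depend on $z$. We also have $P=(N-a)/N$ and $b=d_ya/(N-a)$.

Define $k=e/(N-a)$, so that $k\neq0$ and $s=kN-(1+k)a$. The equation $d\gamma=eb$ becomes
\begin{equation}\label{c1}
d\gamma=k\,d_ya,
\end{equation}
which includes $X(\gamma)=0$. After division by $\omega(v)$, equation (\ref{m0}) becomes
\begin{multline*}
\bigl[-\tfrac12kN_z\,\omega(v)-k\,d_y(N-a)(v)+d_ye(v)\bigr]\omega(w)\\
+\bigl[\tfrac12d(s-\gamma)(w)-d_ye(w)\bigr]\omega(v)=0 .
\end{multline*}
Its components for $(v,w)=(\partial_y,\partial_z)$, $(\partial_z,\partial_y)$ and $(\partial_z,\partial_z)$ are respectively
\begin{equation}\label{c2}
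d_yk=0,\qquad d_y(e+a+\gamma)=0,\qquad s_z=kN_z,
\end{equation}
and the other components vanish identically.

The first equation in (\ref{c2}) and (\ref{c1}) together say that $k=k(z)$, $\gamma=\gamma(y)$ and $a=c(z)+\gamma/k$. Given this, the second equation is $d_y(kN+a)=0$, that is, $N=\alpha(z)-\gamma/k^2$. The third is then (\ref{ode3}), because
\[
s_z-kN_z=k'N-\bigl((1+k)a\bigr)_z=k'\alpha-\bigl((1+k)c\bigr)' .
\]
Finally $u^{(0)}E=kV_z\,dz$, which is closed if and only if $V=V_1(z)+V_2(y)$. We have obtained (III) and (\ref{target3}). Conversely, for a regular pair of type (III) we have $E=k(N-a)\omega\neq0$, and the computation just made shows that (\ref{K}) holds and that $u^{(0)}E$ is closed.
\end{proof}

\begin{remark}
For $s\neq0$, family (I) is the one defined by SM1--SM4. Family (II) extends the solution of \cite{FB}. If SM1 and SM2 hold, then in (III) the functions $N$ and $a$ depend only on $z$, and $N$ is constant by (\ref{c2}), so (III) is contained in (II). Under these two assumptions, therefore, a nonzero solution with one actuator is either given by SM3 or parallel, locally on an open dense set.
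\end{remark}

\section{General controlled Lagrangians under assumptions SM2 and SM4}\label{sec:curv}

By Theorem \ref{thm:position}, curvature of $h$ obstructs the parallel solutions. We now show that it also restricts closed-loop Lagrangians that are not of the form (\ref{CL}).

Let $x_0$ be a nondegenerate critical point of $V$, with Hessian $V''$, and let $q_0=(x_0,0)$. By a \textbf{matching Lagrangian at $q_0$} we mean a function
\[
\hat L=\tfrac12\hat g(\dot q,\dot q)-\hat V(q),\qquad d\hat V(q_0)=0,
\]
defined for $q$ near $q_0$, whose Euler--Lagrange equations are equivalent to (\ref{CEL}) for some feedback $u(q,\dot q)$. The metric $\hat g$ is nondegenerate of any signature, and neither $\hat L$ nor $u$ has to be independent of $\theta$. We consider two conditions at the single point $x_0$:

\textit{Assumption R1}: $\nabla A^a=0$ at $x_0$ for all $a$,

\textit{Assumption R2}: the curvature operator of $h$ on $\Lambda^2T_{x_0}S$ is invertible.

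\noindent Assumption R1 holds, for instance, if $x_0=0$ and the coefficients of $g$ are even functions of $x$. Assumption R2 is void for $r=1$.

\begin{thm}\label{thm:curv}
Let $x_0$ be a nondegenerate critical point of $V$, and assume SM2, SM4, R1 and R2.
\begin{enumerate}
\item There is a matching Lagrangian at $q_0$ such that $\hat g$ is positive definite and $\hat V$ has a local minimum at $q_0$ if and only if either $V''$ is positive definite, or $V''$ is negative definite and $A(x_0):T_{x_0}S\to\mathbb R^m$ is injective. In these cases the minimum can be taken to be nondegenerate.
\item Suppose that $V''$ is negative definite and that $\hat L$ is any matching Lagrangian at $q_0$. If $r>2m$, or if $r>m$ and $\hat V$ is independent of $\theta$, then the linearized closed loop at $(q_0,0)$ has a positive real eigenvalue.
\end{enumerate}
\end{thm}

The Lagrangians used for the ``if'' part of (i) are essentially those of \cite{BCLM}. The content of (i) is that no other choice succeeds where these fail.

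\begin{proof}
After a linear change of $\theta$ we may assume $g_{ab}=\delta_{ab}$. Write $A=df$ with $f:S\to\mathbb R^m$ and $f(x_0)=0$, and put $\chi=\theta+f$. In the coordinates $(x,\chi)$ the metric is the product $g=h+|d\chi|^2$. We denote its Levi-Civita connection also by $\nabla$, its curvature by $R$, and the projection $TQ\to TS$ by $\pi$. The control forces form the annihilator of
\[
\mathcal D=\ker d\theta=\{\hat\xi=\xi+A^a(\xi)\,\partial/\partial\chi^a:\ \xi\in TS\}.
\]

Let $\hat L$ be a matching Lagrangian. Following \cite{AKW}, define $\lambda$ by $\hat g(\lambda v,w)=g(v,w)$. Let $\hat\nabla$ be the Levi-Civita connection of $\hat g$ and let $C=\hat\nabla-\nabla$, a symmetric tensor. Every solution of the Euler--Lagrange equations of $\hat L$ satisfies $g(\nabla_{\dot q}\dot q,Z)+dV(Z)=0$ for $Z\in\mathcal D$. Separating the degrees in $\dot q$ gives
\begin{equation}\label{match}
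g(C(v,w),Z)=0,\qquad d\hat V(\lambda Z)=dV(Z)\qquad(Z\in\mathcal D).
\end{equation}
If $Z$ is a section of $\mathcal D$ and $\zeta=g(Z,\cdot)$, the first equation says $\hat\nabla\zeta=\nabla\zeta$. Hence the function $\nu=\hat g^{-1}(\zeta,\zeta)$ satisfies
\begin{equation}\label{lambda}
d\nu(v)=2g(\lambda Z,\nabla_vZ),
\end{equation}
which is the $\lambda$-equation of \cite{AKW}.

Extend a given $\xi\in T_{x_0}S$ to a vector field on $S$ with $\nabla\xi=0$ at $x_0$, and take $Z=\hat\xi$. By R1, $\nabla Z=0$ at $q_0$. The exterior derivative of (\ref{lambda}) at $q_0$ is therefore
\[
0=g\bigl(\lambda\hat\xi,R(v,w)\hat\xi\bigr)=h\bigl(\pi\lambda\hat\xi,R(v,w)\xi\bigr)\qquad(v,w\in T_{x_0}S).
\]
By R2 the operators $R(v,w)$ span all skew-symmetric endomorphisms of $T_{x_0}S$. So for $\xi\neq0$ the vectors $R(v,w)\xi$ span $\xi^\perp$, and $\pi\lambda\hat\xi$ is a multiple of $\xi$. Since $\pi\lambda\hat\xi$ depends linearly on $\xi$, there is a number $c$ with
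\begin{equation}\label{scalar}
\pi\lambda\hat\xi=c\,\xi\qquad\text{for all }\xi\in T_{x_0}S .
\end{equation}
Differentiating the second equation of (\ref{match}) at the critical point $q_0$ gives
\begin{equation}\label{hess}
\hat V''(\lambda\hat\xi,w)=V''(\xi,\pi w)\qquad(w\in T_{q_0}Q).
\end{equation}
From (\ref{scalar}), (\ref{hess}) and the definition of $\lambda$ we obtain
\begin{align}
\hat V''(\lambda\hat\xi,\lambda\hat\xi)&=c\,V''(\xi,\xi)&&\text{for all }\xi\in T_{x_0}S,\label{signV}\\
\hat g(\lambda\hat\xi,\lambda\hat\xi)=g(\hat\xi,\lambda\hat\xi)&=c\,h(\xi,\xi)&&\text{for }\xi\in\ker A(x_0).\label{signg}
\end{align}

\smallskip
\emph{Necessity in (i).} The form $\hat V''$ is positive semidefinite. For $\xi\neq0$, the vector $\lambda\hat\xi$ is not in its kernel, by (\ref{hess}) and the nondegeneracy of $V''$. So $cV''$ is positive definite by (\ref{signV}). If $c>0$ then $V''$ is positive definite. If $c<0$ then $V''$ is negative definite, and (\ref{signg}) forces $\ker A(x_0)=0$.

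\smallskip
\emph{Sufficiency in (i).} If $V''$ is positive definite, take $\hat L=L-\frac12|\theta|^2$. In the other case put $\eta=\chi+\kappa f$ and
\[
\hat L=\tfrac12\bigl(\kappa|\dot f|^2-h(\dot x,\dot x)\bigr)-\dot f\cdot\dot\eta+\tfrac12\rho|\dot\eta|^2+V-\tfrac12|\eta|^2,
\]
where $\dot f=A(\dot x)$. Choosing first the constant $\kappa$ and then the constant $\rho$ large makes the kinetic energy positive definite near $q_0$. The potential $\hat V=-V+\frac12|\eta|^2$ has a nondegenerate minimum at $q_0$. In the coordinates $(x,\eta)$, the $x$-equation of $\hat L$ is
\[
h(\nabla_{\dot x}\dot x,w)+A(w)\cdot(\ddot\eta-\kappa\ddot f)+w(V)=0 .
\]
This is (\ref{xeq}) with $u=\ddot\chi=\dot p$. Expressing $\ddot\chi$ through the Euler--Lagrange equations of $\hat L$ gives the required feedback.

\smallskip
\emph{Proof of (ii).} If $c=0$, then $\lambda$ maps the $r$-dimensional space $\mathcal D_{q_0}$ injectively into the $m$-dimensional space $\ker\pi$, contrary to $r>m$. Replacing $\hat L$ by $-\hat L$ if necessary, we may thus assume $c>0$. The linearized closed loop is $\hat g\,\ddot q+\hat V''q=0$, with $\hat g$ evaluated at $q_0$.

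By (\ref{signV}), $\hat V''$ has at least $r$ negative squares. By (\ref{signg}), $\hat g$ has at least $r-m$ positive squares, hence at most $2m$ negative ones. If $r>2m$, the number of negative squares of $\hat V''+\varepsilon^2\hat g$ is different for small and for large $\varepsilon>0$. This form is therefore degenerate for some $\varepsilon>0$, and such an $\varepsilon$ is an eigenvalue of the linearization.

If $\hat V$ is independent of $\theta$, then (\ref{scalar}) and (\ref{hess}) give $\hat V''=c^{-1}\pi^*V''$. The linearization projects onto $\ddot x=-c^{-1}TV''x$, where $T$ is the restriction of $\hat g^{-1}$ to $\pi^*T^*_{x_0}S$. For $0\neq\xi\in\ker A(x_0)$ we have $\pi^*h(\xi,\cdot)=g(\hat\xi,\cdot)$, so $T$ is positive on $h(\xi,\cdot)$ by (\ref{signg}). As $-c^{-1}V''$ is positive definite, the matrix $-c^{-1}TV''$ is similar to a symmetric matrix congruent to $T$. It thus has an eigenvalue $\varepsilon^2$ with $\varepsilon>0$, and $\varepsilon$ is an eigenvalue of the linearization.
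\end{proof}

\section{Examples}\label{sec:examples}

Under M1 we have $d\tilde V=dV$, so a saddle point of $V$ remains a saddle point. In the first two examples the families (II) and (III) turn a saddle point into a minimum. The third example applies Theorem \ref{thm:curv}.

\subsection{Stabilization of a saddle point by position feedback}

Let $r\geq2$, $m=1$, $g_{\theta\theta}=1$, $h=dz^2+h_0$ and $A=df$. Here $h_0$ is any metric in the variables $y$, and $f(z,y)$ is any function with $f(0)=0$ and $f_z(0)>0$. Fix constants $\sigma\geq0$, $k>1/f_z(0)$ and $W>0$, put $\psi=f+\sigma kz$, and consider the potential
\[
V=(1+\sigma k^2)\int_0^z\psi(z',y)\,dz'+\tfrac12W|y|^2-\tfrac12k\psi^2 .
\]
For $\tau=k\,dz$ we have $P=1-kf_z$, $E=d\psi$ and $V_z=P\psi$. Near the origin this is a regular pair of type (II), with
\[
u=k\psi,\qquad \tilde h=(1+\sigma k^2)\,dz^2+h_0,\qquad \tilde V=V+\tfrac12k\psi^2 .
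\]
At the origin $V_{zz}=P\psi_z<0$ and $\tilde V_{zz}=(1+\sigma k^2)\psi_z>0$. For large $W$ the origin is thus a nondegenerate saddle point of $V$ and a nondegenerate minimum of $\tilde V$ on $S$. The energy of $\tilde L_{\tau,\sigma}$ proves its stability modulo translations in $\theta$.

If $\nabla df=0$ at the origin, this system satisfies every hypothesis of Theorem \ref{thm:curv} except R2. So R2 cannot be omitted from part (i).

\subsection{Pendulum on a wheel with variable inertia}

Consider a pendulum with angle $x$, mounted on the axle of a rolling wheel with angle $\phi$. A motor acts on the relative angle $\theta=\phi-x$. The wheel carries a balanced passive mechanism with coordinates $y$, such as spring-loaded radial masses, that changes its inertia. The Lagrangian is
\[
L=\tfrac12G(y)\dot\phi^2+\beta\,\dot\phi\dot x+\tfrac12I\dot x^2+\tfrac12h_0(\dot y,\dot y)-V_0\cos x-V_2(y),
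\]
where $\beta=\beta_0\cos x$, the constants $I$ and $V_0$ are positive, $0<\beta_0^2<IG$, and $V_2$ has a nondegenerate minimum at $y=0$. Where $dG\neq0$, the families (I) and (II) are not available.

Let $k(x)\neq0$, and define $z$ near $x=0$ by $dz=k\beta\,dx$. Since
\[
A=(1+\beta/G)\,dx,\qquad h=(I-\beta^2/G)\,dx^2+h_0,
\]
the system has the form in (III) with $c=1/(k\beta)$ and $\alpha=I/(k\beta)^2$. Equation (\ref{ode3}) keeps its form if the derivatives are taken with respect to $x$, and it becomes $(I+\beta)(1+1/k)'=(1+1/k)\beta'$. We obtain, for any function $G$ and wherever the pair is regular, the matching control
\[
u=-\frac{d}{dt}(k\beta\dot x),\qquad k=\frac{1}{C(I+\beta)-1},\qquad C\ \text{constant}.
\]
By (\ref{target3}),
\begin{gather*}
\tilde h=(1+k)\Bigl(I-\frac{\beta^2}{G}-k\beta\Bigl(1+\frac{\beta}{G}\Bigr)\Bigr)dx^2+h_0,\\
d\tilde V=-(1+k)V_0\sin x\,dx+dV_2 .
\end{gather*}
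Suppose that $-G(0)<\beta_0<0$ and $I+\beta_0\neq0$. (The sign $\beta_0<0$ corresponds to a wheel running along the underside of a rail.) Choose $C$ so that $k(0)$ is large and negative. Then the pair is regular near the origin, $\tilde h$ is positive definite there, and $\tilde V$ has a nondegenerate minimum. The upright position is therefore stable modulo translations in $\theta$.

\subsection{Chain of pendula on a cart}

A cart of mass $M>0$ moves on a horizontal line or plane, with actuated position $\theta\in\mathbb R^m$, $m\in\{1,2\}$. It carries a chain of $n$ planar or spherical pendula respectively, with massless links of lengths $l_i>0$ and point masses $m_i>0$ at their ends. Up to translation there are $2^n$ equilibria, in which link $i$ points up ($\epsilon_i=1$) or down ($\epsilon_i=-1$). Their stabilization by means of the linearized equations is studied in \cite{LLM}.

\begin{cor}
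Let $n\geq2$, with arbitrary positive masses and lengths. At an equilibrium with at least one link pointing up, no matching Lagrangian has positive definite kinetic energy and a potential with a local minimum. If $n\geq3$ and all links point up, then the equilibrium is unstable for every matching Lagrangian, of any signature.
\end{cor}

\begin{proof}
Let $x_i\in\mathbb R^m$ be the horizontal part of the unit vector along link $i$, so that $r=nm$. The height of the $j$th mass is $Y_j=\sum_{i\leq j}\epsilon_il_i\sqrt{1-|x_i|^2}$, and
\[
g=M|d\theta|^2+\sum_jm_j\Bigl|d\theta+\sum_{i\leq j}l_i\,dx_i\Bigr|^2+\sum_jm_j\,dY_j^2 .
\]
The first two terms form a positive definite metric with constant coefficients, and the last involves only $x$. Hence $g_{ab}$ and the coefficients of $A^a$ are constant, which gives SM2 and SM4. Moreover $h=h_*+\sum_jm_j\,dY_j^2$ with $h_*$ constant and positive definite. Since $dY_j(0)=0$, the Christoffel symbols of $h$ vanish at $0$, and R1 holds.

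The metric $h$ is induced on the graph of $(\sqrt{m_j}\,Y_j)_j$ over the Euclidean space $(\mathbb R^r,h_*)$. By the Gauss equation, its curvature at $0$ is the bilinear form
\[
(v\wedge w,\,v'\wedge w')\longmapsto\sum_jm_j\bigl[Y_j''(v,v')Y_j''(w,w')-Y_j''(v,w')Y_j''(w,v')\bigr].
\]
Each Hessian $Y_j''=-\sum_{i\leq j}\epsilon_il_i|dx_i|^2$ is diagonal, so this form is diagonal in the basis $\partial_\alpha\wedge\partial_\beta$, $\alpha<\beta$. Put $M_i=\sum_{j\geq i}m_j$. If $x^\alpha$ belongs to link $i$ and $x^\beta$ to link $k$, the diagonal entry is $\epsilon_i\epsilon_kl_il_kM_{\max(i,k)}\neq0$. Thus R2 holds.

Finally, $V''$ is a positive multiple of $-\sum_i\epsilon_il_iM_i|dx_i|^2$. It is nondegenerate, positive definite only if all links point down, and negative definite if all point up. For $n\geq2$ we have $r>m$, so $A(0)$ is not injective. For $n\geq3$ we have $r>2m$. Both assertions now follow from Theorem \ref{thm:curv}.
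\end{proof}

\section{Conclusions and future directions}

We have identified the solution of \cite{FB} as the one-dimensional case of a family given by parallel forms on shape space. Within the class (\ref{CL}), this family contains every matching control that is independent of velocities. We have also described all matching pairs when $r=1$ and, locally on an open dense set, when $m=1$.

Some questions remain open. When $r\geq2$ and $m\geq2$, the velocity-dependent solutions are characterized by Proposition \ref{prop:criterion}, but we have no normal forms for them. We do not know whether R1 can be removed from Theorem \ref{thm:curv}. That theorem also says nothing about closed loops with gyroscopic forces, or about Lagrangians that are not of kinetic minus potential type.

\appendix

\section{Proof of Proposition \ref{prop:criterion}}\label{app}

Both systems are regular second order equations. So the pair matches if and only if, for some $\tilde V$, every closed-loop solution satisfies the Euler--Lagrange equations of $\tilde L_{\tau,\sigma}$. The $\theta$-equations of $\tilde L_{\tau,\sigma}$ are $\dot\mu_a+\partial\tilde V/\partial\theta^a=0$, whereas $\dot\mu_a=0$ in closed loop. They hold exactly when $U=\tilde V-V$ is a function on $S$, which we now assume.

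Along a closed-loop solution we have $\frac{d}{dt}\omega_a(v)=-u_a$. The Euler--Lagrange expression of $\frac12\Sigma(v,v)$, evaluated on $w$, is therefore
\begin{align*}
\mathcal S={}&v(s^{ab})\omega_a(v)\omega_b(w)-s^{ab}u_a\omega_b(w)\\
&+s^{ab}\omega_a(v)\,d\omega_b(v,w)-\tfrac12w(s^{ab})\omega_a(v)\omega_b(v).
\end{align*}
By (\ref{split}), the rest of $\tilde L_{\tau,\sigma}$ has the form of $L$, with $A+\tau$, $\mu$ and $\tilde V$ in place of $A$, $p$ and $V$. Since $\dot\mu=0$, the $x$-equation of $\tilde L_{\tau,\sigma}$ along the solution is
\[
h(\nabla_vv,w)+\mathcal S+\mu_a(dA^a+d\tau^a)(v,w)+\tfrac12w(g^{ab})\mu_a\mu_b+w(\tilde V)=0 .
\]
Subtracting (\ref{xeq}) and using $p_a=\mu_a-\omega_a(v)$, we get the equivalent condition
\begin{multline}\label{diff}
\mathcal S-u_aA^a(w)+\omega_a(v)\,dA^a(v,w)-\tfrac12w(g^{ab})\omega_a(v)\omega_b(v)\\
+\mu_a\bigl[d\tau^a(v,w)+w(g^{ab})\omega_b(v)\bigr]+w(U)=0 .
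\end{multline}
From $E^a=A^a+s^{ab}\omega_b$ and $\tau^a=g^{ab}\omega_b$ we have
\begin{align*}
dE^a(v,w)&=dA^a(v,w)+v(s^{ab})\omega_b(w)-w(s^{ab})\omega_b(v)+s^{ab}d\omega_b(v,w),\\
d\tau^a(v,w)&=v(g^{ab})\omega_b(w)-w(g^{ab})\omega_b(v)+g^{ab}d\omega_b(v,w).
\end{align*}
With these identities (\ref{diff}) becomes
\begin{align*}
u_aE^a(w)={}&w(U)+\omega_a(v)\,dE^a(v,w)+\tfrac12w(s^{ab}-g^{ab})\omega_a(v)\omega_b(v)\\
&+\mu_a\bigl[v(g^{ab})\omega_b(w)+g^{ab}d\omega_b(v,w)\bigr].
\end{align*}
The initial values $(x,v,\mu)$ are arbitrary, so this must hold identically. Its part of degree two in $(v,\mu)$ is (\ref{K}). Its part of degree zero is $dU=u^{(0)}_aE^a$, which can be solved on the simply connected manifold $S$ if and only if $u^{(0)}_aE^a$ is closed. \qed

\end{document}
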